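# A SHORT PROOF OF THE FUNCTIONAL CENTRAL LIMIT THEOREM FOR EMPIRICAL SPECTRAL PROCESSES OF STATIONARY POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichler (1995) proved that the empirical spectral process of a stationary point process converges weakly. He assumed geometric bounds on the reduced cumulant measures and their first moments, a taper of bounded variation, a bounded integrable weight, and an index class with square integrable metric entropy. We give a short proof in the time domain. One cumulant inequality, obtained by integrating along a spanning tree, yields both equicontinuity and asymptotic normality. The proof allows the total variation of the $k$-th reduced cumulant measure to grow like $C^k(k-1)!$ and needs a first moment only for $k=2$.

*AMS subject classifications.* Primary 60F17; secondary 62M15, 60G55.

*Key words and phrases.* Point processes, empirical spectral process, cumulants, spanning trees.

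## 1 Introduction

Empirical spectral processes describe the fluctuations of integrals of the periodogram, simultaneously over a class of integrands. Their theory goes back to Dahlhaus (1988) for time series and to Eichler (1995) for point processes. The purpose of this paper is to simplify the proof of the main result of the latter work, its Theorem 2.1.

Let $N$ be a stationary point process on $\mathbb R$ with intensity $p$ and cumulant measures $C_k$, so that $C_k(A_1\times\dots\times A_k)=\operatorname{cum}\{N(A_1),\dots,N(A_k)\}$. For $k\ge2$, the reduced cumulant measure $C_k'$ is defined by

$$dC_k(t_1,\dots,t_k)=dC_k'(u_1,\dots,u_{k-1})\,dx,\qquad t_j=x+u_j\ \ (j<k),\quad t_k=x. \tag{1.1}$$

The cumulant spectra are

$$f_k(\lambda)=(2\pi)^{1-k}\int_{\mathbb R^{k-1}}e^{-i\lambda\cdot u}\,dC_k'(u).$$

(The factor $(2\pi)^{1-k}$ is not printed in Eichler's display (1.1), but it is the normalization used in his results.) Given a taper $h$, put $H_k=\int h(t)^k dt$. The estimated intensity and the periodogram are

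$$\hat p^{(T)}=\frac1{TH_1}\int h(t/T)\,dN(t),\qquad I^{(T)}(\lambda)=\frac1{2\pi H_2T}\Big|\int h(t/T)e^{-i\lambda t}\,[dN(t)-\hat p^{(T)}dt]\Big|^2 .$$

The empirical spectral process with weight $w$ is

$$E_T^{(w)}(g)=\sqrt T\int_{\mathbb R} g(\lambda)\,[I^{(T)}(\lambda)-f_2(\lambda)]\,w(\lambda)\,d\lambda .$$

Eichler works in the frequency domain. He approximates the cumulants of all orders of the finite Fourier transform and controls the resulting integrals through a calculus of majorants, the $L^{(T)}$-functions. Equicontinuity and asymptotic normality require two different estimates of these integrals, and the effect of $\hat p^{(T)}$ is followed through the cumulants of every order.

We remove $\hat p^{(T)}$ at the outset, using second moments only. What remains is a quadratic form in $dN-p\,dt$ whose kernel is bounded and square integrable. Only lags in $[-T,T]$ occur, and on this interval the $\mathcal L^1$-norm of the kernel is $O(\sqrt T)$ uniformly over the index class and $o(\sqrt T)$ for each fixed index. Lemma A.2 bounds the cumulants in terms of this norm. The uniform estimate then gives equicontinuity, and the pointwise estimate gives normality. We need neither the $L^{(T)}$-functions nor any approximation of higher order cumulants, and the limit covariance follows by dominated convergence.

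Several ingredients come from earlier work. The route from cumulant bounds of order $(2k)!$ through moments to chaining is that of Dahlhaus (1988) and Eichler (1995). Time domain cumulant expansions for statistics of point processes were used by Jolivet (1981) and Heinrich and Klein (2011). Graphs were used to estimate cumulants by Avram (1992) and Avram and Fox (1992), and spanning tree bounds are a standard device [see Féray (2018)]. The $o(\sqrt T)$ estimate is familiar from proofs of the Breuer–Major theorem [cf. Nourdin, Nualart and Peccati (2019), Lemma 3.2]. Our contribution is to combine these ideas into one inequality that serves both halves of the theorem.

Among later results, Dahlhaus and Polonik (2009) treat locally stationary time series, and Fasen-Hartmann and Mayer (2022) treat sampled state space models. Bardet, Doukhan and León (2008) obtain tightness for time series from variance bounds, for classes that are Sobolev balls. For point processes, Yang and Guan (2024) prove a central limit theorem for a fixed integrand under $\alpha$-mixing. Tang, Kresin, Baeumer and Wang (2026) prove a functional limit theorem for untapered Hawkes processes and Hölder families with a finite dimensional parameter. None of these results contains Eichler's theorem, and we know of no earlier proof of it other than his own.

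Section 2 states the theorem and reduces it to the case of known intensity. Section 3 gives an application. The cumulant inequality and its two consequences are proved in the Appendix. Apart from elementary analysis, the proof quotes only the standard algebra of cumulants, the method of moments, and the usual criterion for weak convergence of continuous processes.

## 2 Weak convergence of the empirical spectral process

Write $\rho_w(g)=(\int|g|^2w\,d\lambda)^{1/2}$, and let $\mathcal L_w^2(\mathbb R)$ consist of the measurable $g:\mathbb R\to\mathbb C$ with $\rho_w(g)<\infty$. For $\mathcal F\subset\mathcal L_w^2(\mathbb R)$, let $N(\delta,\rho_w,\mathcal F)$ be the least number of open balls of radius $\delta$, with centres in $\mathcal L^2_w(\mathbb R)$, that cover $\mathcal F$. The bounded, uniformly continuous functions from $\mathcal F$ to $\mathbb C$ form a space $\mathcal X$, which carries the uniform norm and its Borel field. We also put

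$$[\delta]=\{(g_1,g_2)\in\mathcal F^2:\rho_w(g_1-g_2)<\delta\}.$$

With $\phi_j=g_jw$, define

$$\Sigma(g_1,g_2)=\frac{2\pi H_4}{H_2^2}\Big[\int_{\mathbb R^2}\phi_1(\lambda)\phi_2(\mu)f_4(\lambda,-\lambda,\mu)\,d\lambda\,d\mu+\int_{\mathbb R}\phi_1(\lambda)\{\phi_2(\lambda)+\phi_2(-\lambda)\}f_2(\lambda)^2d\lambda\Big].$$

A spectral process $E_{f_2}^{(w)}$ is a process with paths in $\mathcal X$ whose real and imaginary parts are jointly normal with mean zero, and which satisfies

$$\mathbb E\,E_{f_2}^{(w)}(g_1)\overline{E_{f_2}^{(w)}(g_2)}=\Sigma(g_1,\bar g_2),\qquad \mathbb E\,E_{f_2}^{(w)}(g_1)E_{f_2}^{(w)}(g_2)=\Sigma(g_1,g_2). \tag{2.1}$$

The first identity is Eichler's covariance formula. The second completes the description for complex $g$ and reflects the relation $\overline{E_T^{(w)}(g)}=E_T^{(w)}(\bar g)$.

**Assumptions**

**(A1)** $N$ is stationary and has moments of all orders on bounded sets. For some constant $C$, the total variation norms satisfy $\|C_k'\|\le C^k(k-1)!$ for all $k\ge2$. Moreover, $\int|u|\,|dC_2'(u)|<\infty$.

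**(A2)** The real function $h$ vanishes outside $[0,1]$ and has finite total variation $V(h)$, and $H_1\neq0$.

**(A3)** The weight $w$ is nonnegative, bounded and integrable.

**(A4)** The class $\mathcal F\subset\mathcal L_w^2(\mathbb R)$ is totally bounded, and $\int_0^1\{\log N(u,\rho_w,\mathcal F)\}^2du<\infty$.

Eichler's assumptions imply these. He requires $\int(1+|u_j|)\,|dC_k'(u)|\le C^k$ for all $j<k$, and his entropy integrand $[\log\{N(u,\rho_w,\mathcal F)^2/u\}]^2$ dominates ours. The condition $H_1\ne0$ is implicit in his definition of $\hat p^{(T)}$. He also assumes that $N$ is orderly and that each $gw$ is bounded, which we do not need. The following statement therefore contains his theorem.

**Theorem 2.1** *Under (A1)–(A4), the spectral process on $\mathcal F$ exists, and $E_T^{(w)}$ is a random element of $\mathcal X$ that converges weakly to $E_{f_2}^{(w)}$ as $T\to\infty$.*

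**Proof.** Let $dM=dN-p\,dt$, and define for $g\in\mathcal L^2_w(\mathbb R)$

$$D_T(\lambda)=\frac1{\sqrt{2\pi H_2T}}\int h(t/T)e^{-i\lambda t}dM(t),\qquad Z_T(g)=\sqrt T\int g\,\{|D_T|^2-\mathbb E|D_T|^2\}\,w\,d\lambda .$$

We use the following criterion [Pollard (1990), Theorem 10.2]. Let $\mathcal F$ be totally bounded, and let $X_n$ be random elements of $\mathcal X$ whose finite dimensional distributions converge. Suppose that for every $\eta>0$

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\Big\{\sup_{[\delta]}|X_n(g_1)-X_n(g_2)|>\eta\Big\}=0.$$

Then $X_n$ converges weakly to a random element of $\mathcal X$ having the limiting finite dimensional distributions.

By Theorems 2.2–2.4 below, the criterion applies to $Z_T$ along every sequence $T\to\infty$, and the limit is a spectral process. By Theorem 2.2, $E_T^{(w)}$ has the same limit. □

From now on $T\ge1$. The letter $K$ denotes a constant that may change from line to line and depends only on $h$, $w$ and the law of $N$.

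The taper will enter through the integrals

$$\Gamma_T(u_1,\dots,u_{k-1})=\int h(x)\prod_{j<k}h(x+u_j/T)\,dx,$$

which we need for $k=2$ and $k=4$. If $v(x)$ is the variation of $h$ on $(-\infty,x]$, then $\int|h(x+s)-h(x)|\,dx\le\int|v(x+s)-v(x)|\,dx=V(h)|s|$. Removing the shifts one at a time gives

$$|\Gamma_T(u)|\le\|h\|_\infty^k,\qquad|\Gamma_T(u)-H_k|\le\|h\|_\infty^{k-1}V(h)\sum_{j<k}|u_j|/T. \tag{2.2}$$

**Theorem 2.2** *Let (A1)–(A3) hold and let $\mathcal F$ be totally bounded. Then $E_T^{(w)}$ and $Z_T$ are measurable maps into $\mathcal X$, and*

$$\mathbb E\sup_{g\in\mathcal F}|E_T^{(w)}(g)-Z_T(g)|\to0 .$$

**Proof.** Both processes have the form $g\mapsto\int gYw\,d\lambda$, where $Y(\omega,\lambda)$ is jointly measurable and is bounded in $\lambda$ for each $\omega$. Their paths are thus Lipschitz on $\mathcal L^2_w(\mathbb R)$ with constant $\rho_w(Y)$, and their values are random variables by Fubini's theorem. The space $\mathcal X$ can be identified with the continuous functions on the compact completion of $\mathcal F$. Hence it is separable and its Borel field is generated by the evaluations. This proves measurability.

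By (1.1),

$$\mathbb E|D_T(\lambda)|^2=\frac1{2\pi H_2}\int e^{-i\lambda u}\,\Gamma_T(u)\,dC_2'(u).$$

By (2.2) and (A1), this is at most $K$ and differs from $f_2(\lambda)$ by at most $K/T$. The difference between the two centrings therefore contributes at most $KT^{-1/2}\rho_w(g)$ to $|E_T^{(w)}(g)-Z_T(g)|$.

It remains to consider $R_T=\sqrt T\,(I^{(T)}-|D_T|^2)$. The function $r(x)=H_1^{-1}\int h(t)e^{-ixt}dt$ is bounded and, by Plancherel's theorem, square integrable. The definition of $\hat p^{(T)}$ gives $I^{(T)}(\lambda)=|D_T(\lambda)-r(T\lambda)D_T(0)|^2$. Hence

$$|R_T(\lambda)|\le\sqrt T\,|r(T\lambda)|\,|D_T(0)|\,U_T(\lambda),\qquad U_T(\lambda)=2|D_T(\lambda)|+\|r\|_\infty|D_T(0)| .$$

Since $\mathbb E\,U_T(\lambda)^2\le K$, the Cauchy–Schwarz inequality yields, for every Borel set $B$,

$$\mathbb E\,\rho_w(R_T1_B)\le\Big(\mathbb E|D_T(0)|^2\int_BT|r(T\lambda)|^2\,\mathbb E\,U_T(\lambda)^2\,w(\lambda)\,d\lambda\Big)^{1/2}\le K\Big(\int_{TB}|r|^2dx\Big)^{1/2}.$$

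Applying this to $B_T=[-T^{-1/2},T^{-1/2}]$ and to its complement, we get

$$\mathbb E\sup_{g\in\mathcal F}\Big|\int gR_Tw\,d\lambda\Big|\le K\sup_{g\in\mathcal F}\rho_w(g1_{B_T})+K\sup_{g\in\mathcal F}\rho_w(g)\Big(\int_{|x|>\sqrt T}|r|^2dx\Big)^{1/2}.$$

The second term tends to zero. The maps $g\mapsto\rho_w(g1_{B_T})$ are 1-Lipschitz and tend to zero pointwise, so they tend to zero uniformly on the totally bounded set $\mathcal F$. □

**Theorem 2.3** *Under (A1)–(A4),*

$$\lim_{\delta\to0}\ \sup_{T\ge1}\ \mathbb E\sup_{[\delta]}|Z_T(g_1)-Z_T(g_2)|=0 .$$

**Theorem 2.4** *Let (A1)–(A3) hold and let $g_1,\dots,g_n\in\mathcal L_w^2(\mathbb R)$. Then $(Z_T(g_1),\dots,Z_T(g_n))$ converges in distribution to the centred normal vector with second moments (2.1).*

Both theorems are derived from Lemma A.2 in the Appendix.

## 3 Application to Poisson cluster processes

Allowing the factorial in (A1) adds no work to the proof, and it admits some standard models that a geometric bound excludes.

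**Example 3.1** Let $N$ be a Poisson cluster process whose centres have rate $\nu>0$ and whose typical cluster is $\Xi=\sum_{j\le S}\delta_{Y_j}$. Campbell's formula for the cumulants of Poisson integrals reads

$$\operatorname{cum}\{N(A_1),\dots,N(A_k)\}=\nu\int\mathbb E\prod_{j=1}^k\Xi(A_j-t)\,dt .$$

Thus $C_k'$ is a positive measure, and

$$\|C_k'\|=\nu\,\mathbb ES^k,\qquad\int|u|\,dC_2'(u)=\nu\,\mathbb E\sum_{j,l\le S}|Y_j-Y_l| .$$

A bound $\|C_k'\|\le C^k$ for all $k$ forces $S$ to be bounded. In contrast, (A1) holds whenever the last expectation is finite and $\mathbb Ee^{\theta S}<\infty$ for some $\theta>0$, because $\mathbb ES^k\le k!\,\theta^{-k}\mathbb Ee^{\theta S}$. This covers Neyman–Scott processes with Poisson cluster sizes and integrable displacements. For stationary Hawkes processes, the factorial bound in (A1) is Proposition 2.1 of Tang et al. (2026).

Now take $w=1_{[0,\lambda_0]}$ and $\mathcal F=\{1_{[0,\lambda]}:0\le\lambda\le\lambda_0\}$, as in Eichler's Example 3.1. Then $N(u,\rho_w,\mathcal F)=O(u^{-2})$. For cluster processes satisfying the two moment conditions above and tapers satisfying (A2), Theorem 2.1 thus gives a functional limit theorem for the empirical spectral distribution function on $[0,\lambda_0]$.

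## Appendix

Assumptions (A1)–(A3) are in force throughout. For $g\in\mathcal L_w^2(\mathbb R)$, put

$$a_g(u)=\int e^{-i\lambda u}g(\lambda)w(\lambda)\,d\lambda,\qquad\varepsilon_T(g)=\frac1{\sqrt T}\Big(\|a_g\|_\infty+\int_{-T}^T|a_g(u)|\,du\Big).$$

By Fubini's theorem, $Z_T(g)=Q_T(g)-\mathbb EQ_T(g)$, where

$$Q_T(g)=\frac1{2\pi H_2\sqrt T}\iint h(s/T)\,h(t/T)\,a_g(s-t)\,dM(s)\,dM(t).$$

**Lemma A.1** *Each of $\|a_g\|_\infty$, $\|a_g\|_2$ and $\varepsilon_T(g)$ is at most $K\rho_w(g)$. For fixed $g$, we have $\varepsilon_T(g)\to0$ as $T\to\infty$.*

**Proof.** The Cauchy–Schwarz inequality gives $\|a_g\|_\infty\le\|w\|_1^{1/2}\rho_w(g)$, and Plancherel's theorem gives $\|a_g\|_2^2\le2\pi\|w\|_\infty\rho_w(g)^2$. For any $L\ge0$,

$$\varepsilon_T(g)\le\frac{(1+2L)\|a_g\|_\infty}{\sqrt T}+\Big(2\int_{|u|>L}|a_g|^2du\Big)^{1/2}.$$

Take $L=0$ for the bound. For the limit, let $T\to\infty$ and then $L\to\infty$. □

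To a partition $\mathcal P$ of $\{1,\dots,2k\}$ we attach a graph with $k$ edges, in which loops and multiple edges are allowed. Its vertices are the blocks of $\mathcal P$. Writing $P(j)$ for the block containing $j$, the $l$-th edge joins $P(2l-1)$ to $P(2l)$. The degree of a vertex is the size of the block.

The product theorem for cumulants [Leonov and Shiryaev (1959); Brillinger (1981), Theorem 2.3.2] states that, for random variables with all moments,

$$\operatorname{cum}\{X_1X_2,\dots,X_{2k-1}X_{2k}\}=\sum_{\mathcal P}\prod_{P\in\mathcal P}\operatorname{cum}\{X_j:j\in P\},$$

where the sum runs over the partitions whose graph is connected. For centred variables, partitions with a singleton contribute nothing. Let $\sum^*$ denote the sum over connected partitions without singletons, and write $t_P=(t_j)_{j\in P}$. For bounded Borel functions $\psi_l$ supported in $[0,T]^2$, we obtain

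$$\operatorname{cum}\Big\{\iint\psi_l\,dM\,dM:\ l=1,\dots,k\Big\}=\sum_{\mathcal P}{}^{*}\int\prod_{l=1}^k\psi_l(t_{2l-1},t_{2l})\prod_{P\in\mathcal P}dC_{|P|}(t_P). \tag{A.1}$$

Indeed, for indicators of rectangles this is the product theorem. Both sides are linear in each $\psi_l$, and they are continuous under bounded pointwise convergence because $N([0,T])$ has all moments. The monotone class theorem gives the general case.

We shall also use twice the identity

$$\sum_{\mathcal P\text{ partition of }\{1,\dots,n\}}\ \prod_{P\in\mathcal P}(|P|-1)!=n!, \tag{A.2}$$

which counts permutations according to their cycles.

**Lemma A.2** *For all $k\ge2$, $T\ge1$ and $g\in\mathcal L_w^2(\mathbb R)$, the $k$-th cumulant of $Z_T(g)$ satisfies*

$$|\operatorname{cum}_k\{Z_T(g)\}|\le K^k\,(2k)!\,\rho_w(g)^2\,\varepsilon_T(g)^{k-2}.$$

**Proof.** Put $b=|a_g|1_{[-T,T]}$ and $\beta=\sqrt T\varepsilon_T(g)$, so that $\|b\|_1\le\beta$ and $\|b\|_\infty\le\beta$. Apply (A.1) to $Q_T(g)$, and fix a partition $\mathcal P$ in the sum. It has $m\le k$ blocks, since there are no singletons.

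In each block $P$, substitute $t_j=x_P+u_j$ as in (1.1), with $u_j=0$ for the last index of $P$. The taper confines each $x_P$ to $[0,T]$ and each $t_{2l-1}-t_{2l}$ to $[-T,T]$. Integrating first over the $x_P$, we see that the contribution of $\mathcal P$ has modulus at most

$$K^kT^{-k/2}\prod_{P\in\mathcal P}\|C_{|P|}'\|\cdot\sup_uW(u), \tag{A.3}$$

where

$$W(u)=\int_{[0,T]^m}b_1\cdots b_k\,dx,\qquad b_l=b\big(x_{P(2l-1)}-x_{P(2l)}+u_{2l-1}-u_{2l}\big).$$

Suppose that each edge of a tree on these $m$ vertices carries a nonnegative function of the difference of its two endpoint variables. Then the integral of the product over $[0,T]^m$ is at most $T$ times the product of the $\mathcal L^1$-norms. To see this, integrate out one leaf at a time; the last vertex gives the factor $T$. We apply this observation in two cases.

*Case $m<k$.* A spanning tree has $m-1\le k-2$ edges, so at least two edges lie outside it. Bounding the factors outside the tree by $\|b\|_\infty$ gives

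$$W(u)\le T\|b\|_1^{m-1}\|b\|_\infty^{k-m+1}\le T\|b\|_\infty^2\,\beta^{k-2}.$$

*Case $m=k$.* Every vertex has degree two, so the connected graph is a cycle, and deleting any edge leaves a spanning tree. Use $b_1b_2\le(b_1^2+b_2^2)/2$. In each of the two resulting integrals, one edge is absent and another carries $b^2$. Hence

$$W(u)\le T\|b\|_2^2\,\beta^{k-2}.$$

In both cases, Lemma A.1 gives $T^{-k/2}W(u)\le K\rho_w(g)^2\varepsilon_T(g)^{k-2}$. Finally, (A1) and (A.2) give $\sum^*\prod_P\|C_{|P|}'\|\le C^{2k}(2k)!$, so summing (A.3) proves the lemma. □

**Proof of Theorem 2.3.** Let $g$ be real and $n$ even. The variable $Z_T(g)$ is real and centred. For $k\le n$ we have $(2k)!/(k-1)!\le(2k)^{k+1}\le(4n)^k$, so Lemmas A.1 and A.2 imply

$$|\operatorname{cum}_k\{Z_T(g)\}|\le\{Kn\rho_w(g)\}^k(k-1)!,\qquad 1\le k\le n.$$

The moment $\mathbb EZ_T(g)^n$ is the sum of $\prod_{P\in\mathcal P}\operatorname{cum}_{|P|}\{Z_T(g)\}$ over all partitions $\mathcal P$ of $\{1,\dots,n\}$. By (A.2), it is at most $\{Kn\rho_w(g)\}^n\,n!$. Splitting a complex $g$ into real and imaginary parts, we conclude that

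$$(\mathbb E|Z_T(g)|^n)^{1/n}\le Kn^2\rho_w(g)\qquad\text{for all }g\in\mathcal L_w^2(\mathbb R)\text{ and even }n.$$

Let $\mathcal G$ consist of at most $q$ functions, each of seminorm at most $\delta$. Taking for $n$ the least even integer greater than $\log q$, we get

$$\mathbb E\max_{g\in\mathcal G}|Z_T(g)|\le\Big(\sum_{g\in\mathcal G}\mathbb E|Z_T(g)|^n\Big)^{1/n}\le Kq^{1/n}n^2\delta\le K(1+\log q)^2\delta . \tag{A.4}$$

For each $j\ge0$, cover $\mathcal F$ by $N_j=N(2^{-j},\rho_w,\mathcal F)$ balls of radius $2^{-j}$. Assign to each $g\in\mathcal F$ a centre $g^{(j)}$ with $\rho_w(g-g^{(j)})<2^{-j}$. The paths of $Z_T$ are linear and continuous on $\mathcal L_w^2(\mathbb R)$. Thus, for $(g_1,g_2)\in[2^{-J}]$,

$$Z_T(g_1)-Z_T(g_2)=Z_T\big(g_1^{(J)}-g_2^{(J)}\big)+\sum_{j>J}\Big\{Z_T\big(g_1^{(j)}-g_1^{(j-1)}\big)-Z_T\big(g_2^{(j)}-g_2^{(j-1)}\big)\Big\}.$$

At level $j\ge J$, the arguments of $Z_T$ have seminorm at most $3\cdot2^{-j}$ and range over at most $N_j^2$ functions. By (A.4),

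$$\mathbb E\sup_{[2^{-J}]}|Z_T(g_1)-Z_T(g_2)|\le K\sum_{j\ge J}2^{-j}(1+\log N_j)^2\le K\int_0^{2^{-J}}\{1+\log N(u,\rho_w,\mathcal F)\}^2du .$$

The right side does not depend on $T$, and by (A4) it tends to zero as $J\to\infty$. □

**Proof of Theorem 2.4.** We first compute the second moments. Write $a_j=a_{g_j}$ and $\phi_j=g_jw$. For $k=2$, the partitions in (A.1) are

$$\{1,2,3,4\},\qquad\{1,3\}\{2,4\},\qquad\{1,4\}\{2,3\}.$$

For the first, use (1.1). For the second, substitute $(t_1,t_2,t_3,t_4)=(t+x+u,\,t+v,\,t+x,\,t)$. For the third, make the same substitution with $t_3$ and $t_4$ interchanged. Integration over $t$ gives

$$\begin{aligned}(2\pi H_2)^2\,\mathbb E\,Z_T(g_1)Z_T(g_2)={}&\int\Gamma_T(u_1,u_2,u_3)\,a_1(u_1-u_2)\,a_2(u_3)\,dC_4'(u_1,u_2,u_3)\\&+\iiint\Gamma_T(x+u,v,x)\,a_1(x+u-v)\{a_2(x)+a_2(-x)\}\,dx\,dC_2'(u)\,dC_2'(v).\end{aligned}$$

By (2.2), $\Gamma_T$ is bounded and tends to $H_4$ pointwise. The $a_j$ are bounded, and $\int|a_1(x+y)a_2(\pm x)|\,dx\le\|a_1\|_2\|a_2\|_2$ for every $y$. By dominated convergence, the limit is obtained on replacing $\Gamma_T$ by $H_4$.

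By the definitions of $a_j$ and $f_4$, the first integral therefore tends to

$$(2\pi)^3H_4\iint\phi_1(\lambda)\phi_2(\mu)f_4(\lambda,-\lambda,\mu)\,d\lambda\,d\mu .$$

For the second, Parseval's formula gives

$$\int a_1(x+u-v)\{a_2(x)+a_2(-x)\}\,dx=2\pi\int e^{-i\lambda(u-v)}\phi_1(\lambda)\{\phi_2(-\lambda)+\phi_2(\lambda)\}\,d\lambda .$$

Since $C_2'$ is symmetric, $\iint e^{-i\lambda(u-v)}dC_2'(u)\,dC_2'(v)=(2\pi)^2f_2(\lambda)^2$. Together these formulas show that

$$\mathbb E\,Z_T(g_1)Z_T(g_2)\to\Sigma(g_1,g_2)\qquad\text{for all }g_1,g_2\in\mathcal L^2_w(\mathbb R). \tag{A.5}$$

Now let $g$ be real. Then $Z_T(g)$ is real and centred, and its variance tends to $\Sigma(g,g)$. By Lemmas A.1 and A.2, each of its cumulants of order $k\ge3$ tends to zero. Its moments thus converge to those of the possibly degenerate law $\mathcal N(0,\Sigma(g,g))$. This law is determined by its moments, so $Z_T(g)$ converges to it in distribution.

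Every real linear combination of the real and imaginary parts of $Z_T(g_1),\dots,Z_T(g_n)$ equals $Z_T(g)$ for a fixed real $g$. The Cramér–Wold device therefore gives a centred, jointly normal limit. Its second moments are (2.1), by (A.5) and the identity $\overline{Z_T(g)}=Z_T(\bar g)$. □
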